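# A Stitch in Time; Recycling and Ensembling Give Minimax-Optimal Consistency Rates for Exact One-Pass Sampling with a Shared Paraphrase Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model should answer differently worded versions of a question in the same way. Sharing Gumbel noise between prompts encourages this without changing the law of any response, but small per-token differences accumulate with length. Ensembling over paraphrases reduces those differences, but changes the law and multiplies the cost. We show that ensembling combined with noise recycling avoids these drawbacks, provided the prompts being compared can draw independent paraphrases from a common distribution.

Our sampler generates in one pass, preserves each prompt's response distribution exactly, and makes at most $b$ extra model calls per token in expectation, for any $b>0$. If the mean KL divergence between the length-$T$ response distributions of two paraphrases is at most $\kappa\le1$, their responses differ with probability $O(\sqrt\kappa+\kappa/b)$, whatever the length and vocabulary. We prove that the minimax rate for exact one-pass black-box samplers is $\Theta(\min\{1,\sqrt{T\kappa},\sqrt\kappa+\kappa/b\})$. Removing either recycling or ensembling makes it $\Theta(\min\{1,\sqrt{T\kappa}\})$. If the mean total variation distance is at most a given $\delta\le1/2$, then $O(\log(T/\delta))$ expected calls per token give disagreement $O(\delta\log(1/\delta))$. This is minimax optimal in the same class when $T\ge25/\delta^2$.

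## 1 Introduction

Two prompts with the same meaning can induce nearly the same distribution over responses and still receive contradictory answers, because the answers are sampled independently. De Mijolla et al. (2025) asked whether next-token sampling can be changed to prevent this while leaving each response distribution intact.

They proposed two tools. The first shares Gumbel noise between prompts and recycles it from one position to the next. It is exact and needs no extra model calls. The second samples from an ensemble of paraphrases of the prompt. It improves consistency further in their experiments, but it is not exact and it costs one call per paraphrase at every token.

There is a large gap between what token-level couplings guarantee and what the distributions allow. Suppose two prompts differ by about $\varepsilon$ in their logits at each position. Token-by-token Gumbel sampling keeps their responses identical for about $1/\varepsilon$ tokens, whereas their response distributions stay close for about $1/\varepsilon^2$ tokens.

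In this paper we determine how much of this gap can be closed, and at what cost. We assume that equivalent prompts can privately sample from the same paraphrase distribution. We consider exact samplers that use the model as a black box and never look ahead. Our contributions are:

1. We give such a sampler with $b$ extra expected calls per token and disagreement probability $O(\sqrt\kappa+\kappa/b)$, where $\kappa$ bounds the mean KL divergence between whole-response distributions. It need not know $\kappa$ or $T$, and it needs no bound on the logits.
2. We prove lower bounds that determine the minimax disagreement, up to absolute constants, for every $T$, every $b\ge0$ and every $\kappa\le1$. They also show that both recycling and ensembling are necessary.
3. We compare with the best possible coupling. If that coupling disagrees with mean probability at most $\delta\le1/2$, then $O(\log(T/\delta))$ expected calls per token give disagreement $O(\delta\log(1/\delta))$. For long responses the logarithmic loss is unavoidable in the worst case, at any budget.

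In particular, in this setting any fixed positive overhead in expected calls extends the length over which responses agree from order $1/\varepsilon$ to the optimal order $1/\varepsilon^2$.

## 2 Related works

**Decoding approaches.** Correlated sampling goes back to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2007). We use the shared rejection sampler of the last two. For distributions at total variation distance $d$, shared Gumbel noise gives disagreement at most $2d/(1+d)$ (Angel and Spinka, 2019; Daliri et al., 2025), which is optimal in the worst case (Bavarian et al., 2020). Applying this directly to whole responses involves exponentially many outcomes. Applying it token by token gives the bound $\sqrt{2T\kappa}$, the best previous guarantee we know of for our problem.

**Recycling noise.** De Mijolla et al. (2025) reuse noise by rescaling it according to what the last decision revealed. The accepting branch of our update is the rule of Neal (2020) for carrying a Metropolis acceptance variable between steps, which he used to cluster rejections. The rejecting branch uses the residual distribution of speculative decoding (Leviathan et al., 2023). LoopDive (2027) similarly carries a height across successive checks of one draft. Block verification (Sun et al., 2025) exploits running products of likelihood ratios within a drafted block. These methods can evaluate the distributions they compare. Our two runs cannot evaluate each other's distributions, or any common reference distribution.

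**Replicability.** A replicable algorithm returns the same output on independent samples when its seed is fixed (Impagliazzo et al., 2022). Banihashem et al. (2026) study compositions of such algorithms. Hopkins et al. (2024) reduce the expected sample size by testing sequentially against a shared random threshold, and we borrow this idea. Our test must in addition be exactly unbiased and adapt to an unknown variance at constant expected cost. Lee (2027) studies exact couplings under a mean sample budget, where one procedure can sample from both distributions.

## 3 Problem statement

Let $\pi(X,y)$ be the next-token distribution, over a vocabulary $[N]$, for a prompt $X$ and a response prefix $y$. Let $P_X$ be the induced law of the response $Y=Y_{1:T}$. Shorter responses are padded. A distribution $D$ on an arbitrary measurable set of prompts represents the ways of wording one request.

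A *sampler* receives a handle to $X$, a seed shared with other runs, and private randomness. It may request handles to fresh independent prompts $U\sim D$. These draws are private and the seed does not control them, as when paraphrases come from an external service. Access is black-box: the only use of a handle $U$ is a *call*, which returns $\pi(U,y)$. The sampler

- is **exact** if $Y\sim P_X$ for every $\pi$, $D$ and $X$;
- is **one-pass** if every call made while choosing $Y_t$ uses the prefix $y=Y_{<t}$;
- has **budget** $b$ if, besides one call per token on $X$, it makes at most $bT$ calls in expectation, for every $\pi$, $D$ and $X$.

Gumbel Consistency Sampling (GCS) and its recycled variant (GCSwR), the two samplers of de Mijolla et al., are exact and one-pass with budget $0$.

Draw $X,X'\sim D$ independently and run the sampler on each, with the same seed and independent private draws. The *disagreement* is $\Pr[Y\ne Y']$. It bounds the expectation of every $[0,1]$-valued dissimilarity, semantic or stylistic, that vanishes on identical responses. We measure the model's sensitivity to wording by

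$$\kappa(D)=\mathbb E\,\mathrm{KL}(P_X\|P_{X'}),\qquad \delta(D)=\mathbb E\,\mathrm{TV}(P_X,P_{X'}).$$

The least disagreement that any exact coupling can achieve, even with full knowledge of both prompts, is $\delta(D)$.

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. Logarithms are natural, and $\mathrm{clip}_\rho$ is projection onto $[-\rho,\rho]$.

## 4 Approach

Every run tries to follow a *consensus response* $Z$ that depends on the model, on $D$ and on the seed, but not on the prompt. It departs from $Z$ when exactness requires.

Fix an odd integer $k$ and a prefix $y$. A **vote** $q\in[0,1]^N$ is the coordinatewise median of $\pi(U_1,y),\dots,\pi(U_k,y)$ for fresh $U_1,\dots,U_k\sim D$. A **hint** $m$ is the coordinatewise median of nine independent votes. Put $r_y=\mathbb E\,m$. These vectors need not sum to one.

For each position $t$, the seed contains an independent sequence of i.i.d. **darts** $(i,u)$, uniform on $[N]\times[0,2]$. The *consensus token* at a prefix $y$ of length $t-1$ is the token $i$ of the first dart of position $t$ with $u<r_y(i)$, or token $1$ if $r_y=0$. The response $Z$ takes the consensus token at every step.

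Suppose for now that we can propose a token $I$ that usually equals the consensus token, together with a distribution $s$ such that $I\sim s$ given $s$. We must convert $I$ into a sample from the prompt's own next-token distribution $p$. We do this with a single uniform variable that is recycled throughout the response.

**Theorem 4.1.** *Let $p$ be a distribution and $s$ a random distribution with the same support. Let $I\sim s$ given $s$, and let $W$ be uniform on $[0,1]$ and independent of $(s,I)$. Define $(Y,W')=\mathrm{Correct}(p,s,I,W)$ as follows.*

- *If $Ws(I)\le p(I)$, set $Y=I$ and $W'=Ws(I)/p(I)$.*
- *Otherwise, draw $Y$ with probability proportional to $(p-s)_+$, and draw $W'$ uniformly from $[s(Y)/p(Y),1]$.*

*Then $Y\sim p$, and $W'$ is uniform on $[0,1]$ and independent of $Y$.*

The proof is in Appendix A. We call the second case a *correction*. Until a correction occurs, $W$ is its initial value times a running product of likelihood ratios. Deviations of opposite sign cancel in this product, so $T$ deviations of size $\varepsilon$ move $W$ by about $\varepsilon\sqrt T$. A fresh $W$ at each step would instead risk a correction with probability about $\varepsilon$ every time.

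## 5 Ensembling at constant cost

It remains to find the consensus token, although $r_y$ is known only through samples. Errors in this step add up over positions, so hints that fluctuate by $\varepsilon$ must yield an error probability of order $\varepsilon^2$. Averaging $\varepsilon^{-2}$ hints is accurate enough but expensive. Most darts land far from the boundary and could be decided much sooner, but ordinary early stopping introduces bias.

We use an estimator whose successive refinements have mean zero and deterministic size limits. Stopping early then never changes a decision.

**Theorem 5.1.** *There is a procedure with the following properties. Its input is an i.i.d. sequence of copies of an arbitrary random variable $\xi\in[-1,1]$. Let $\mu$ be the expected median of nine copies. The procedure defines a random variable $A\in[-1,1]$ such that*

*(a) $\mathbb EA=\mu$;*

*(b) $\mathbb E|A-\mu|\le C\,\mathbb E\xi^2$;*

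*(c) for an independent $u$ uniform on $[-1,1]$, it decides whether $u<A$ after reading at most $160$ copies in expectation.*

The error in (b) is of the order of the second moment, where an average of constantly many copies would give its square root. The construction and proof are in Appendix B.

Fix $\beta\in(0,1/4]$. A **clipped hint** $\tilde m$ is a hint with each coordinate projected onto $[(1-\beta)p(i),(1+\beta)p(i)]$. Algorithm 1 gives the whole procedure, which we call **Consensus Sampling with Recycling (CSwR)**.

> **Algorithm 1: Consensus Sampling with Recycling**
>
> **Require:** prompt $X$, shared darts, $\beta\in(0,1/4]$, odd $k$.
>
> Draw a private $W$ uniformly from $[0,1]$. For $t=1,\dots,T$:
>
> 1. Set $p=\pi(X,Y_{<t})$.
> 2. Scan the darts $(i,u)$ of position $t$. Let $I$ be the token of the first dart with $p(i)>0$ and $u<p(i)(1+\beta A)$. Each dart uses a fresh copy of $A$ from Theorem 5.1, with input $\xi=\mathrm{clip}_1\big(\frac{q(i)-p(i)}{\beta p(i)}\big)$ for fresh votes $q$. Draw votes only if $|u-p(i)|<\beta p(i)$, and only until the comparison is decided.
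> 3. If $W\le1-3\beta$, emit $Y_t=I$ and go to step 6.
> 4. Draw fresh clipped hints $\tilde m$, keeping each with probability $\tilde m(I)/(2p(I))$, until one is kept. Set $s=\tilde m/\|\tilde m\|_1$.
> 5. Set $(Y_t,W)\leftarrow\mathrm{Correct}(p,s,I,W)$ and emit $Y_t$.
> 6. If $W\le1-\beta$, redraw $W$ uniformly from $[0,1-\beta]$.

The law of $I$ is unknown to the sampler. Step 4 gets around this by drawing a hint from its posterior given $I$. Steps 3 and 6 avoid that expense whenever $W$ is far from causing a correction.

**Theorem 5.2.** *CSwR is exact and one-pass, and has budget $500k\beta$.*

This is proved in Appendix C. It holds for every $D$, so a poor paraphraser cannot affect the law of a response.

## 6 Consistency guarantees

### 6.1 Upper bounds

**Theorem 6.1.** *Let $b>0$ and set $\beta=\min\{1/4,\,b/(500k)\}$, so that CSwR has budget $b$. Let $\pi$ and $D$ be arbitrary. Let $X$ be a fixed prompt, or a random prompt independent of the sampler's randomness, and let $U\sim D$ be independent of $X$.*

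*(a) If $k=1$ and $\mathbb E\,\mathrm{KL}(P_X\|P_U)\le\kappa$, then*
$$\Pr[Y\ne Z]\le C\left(\sqrt\kappa+\frac\kappa b\right).$$

*(b) Let $\delta\in(0,1/2]$ and let $k$ be the least odd integer with $k\ge32\log(T/\delta)$. If $\mathbb E\,\mathrm{TV}(P_X,P_U)\le\delta$, then*
$$\Pr[Y\ne Z]\le C\delta\left(\log\frac1\delta+\frac{\log(T/\delta)}b\right).$$

The proof is in Appendix D. Runs with the same seed and the same $D$ share $Z$, so their disagreement is at most twice these bounds. Part (b) also covers truncated decoding, such as nucleus sampling, where KL divergences can be infinite.

### 6.2 Lower bounds

We say that a sampler uses *fresh noise* if its seed, private randomness and paraphrase draws split into independent blocks, one per position, and $Y_t$ is determined by the prompt, $Y_{<t}$ and block $t$. GCS is an example.

**Theorem 6.2.** *Let $\kappa\in(0,1]$ and $\delta\in(0,1/2]$, and fix an exact one-pass sampler. Each of the following holds for some $\pi$ and $D$ over a two-token vocabulary.*

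*(a) If the sampler has budget $b\ge0$, then $\kappa(D)\le\kappa$ and the disagreement is at least $c\min\{1,\sqrt{T\kappa},\sqrt\kappa+\kappa/b\}$, where $\kappa/0=\infty$.*

*(b) If the sampler uses fresh noise, then $\kappa(D)\le\kappa$ and the disagreement is at least $c\min\{1,\sqrt{T\kappa}\}$, whatever the budget.*

*(c) If $T\ge25/\delta^2$, then $\delta(D)\le\delta$ and the disagreement is at least $c\,\delta\log(1/\delta)$, whatever the budget.*

The proof is in Appendix E.

### 6.3 Consistency as a function of budget

**Corollary 6.3.** *Among exact one-pass samplers with budget $b\ge0$, the minimax disagreement over instances with $\kappa(D)\le\kappa\le1$ is*
$$\Theta\left(\min\left\{1,\ \sqrt{T\kappa},\ \sqrt\kappa+\frac\kappa b\right\}\right).$$
*Among those that use fresh noise it is $\Theta(\min\{1,\sqrt{T\kappa}\})$. Among all exact one-pass samplers with budget $b\ge\log(T/\delta)$, the minimax disagreement over instances with $\delta(D)\le\delta\le1/2$ is $\Theta(\delta\log(1/\delta))$, provided $T\ge25/\delta^2$.*

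*Proof.* Only the upper bound $O(\sqrt{T\kappa})$ remains. By the one-step Gumbel bound quoted in Section 2, two runs of GCS first differ at position $t$ with probability at most $2\,\mathbb E\,\mathrm{TV}(\pi(X,Y_{<t}),\pi(X',Y_{<t}))$. Pinsker's inequality, Cauchy–Schwarz and the chain rule bound the sum over $t$ by $\sqrt{2T\kappa}$. ∎

Table 1 reads the corollary as a statement about response length, by setting $\kappa=T\varepsilon^2$.

| Exact one-pass sampler | Extra calls per token | Consistent length |
|---|---|---|
| Best with fresh noise | any number | $\Theta(1/\varepsilon)$ |
| Best without ensembling | $0$ | $\Theta(1/\varepsilon)$ |
| Best overall | $b\le1$ | $\Theta(1/\varepsilon+b/\varepsilon^2)$ |
| Best overall | $b\ge1$ | $\Theta(1/\varepsilon^2)$ |

*Table 1: The largest $T$ for which worst-case disagreement stays below a sufficiently small constant, when the mean KL divergence is at most $\varepsilon^2$ per token and $\varepsilon$ is small.*

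## 7 Conclusion

We have determined the optimal trade-off between consistency and model calls, under a KL constraint, for exact one-pass black-box sampling with a shared paraphrase distribution. Ensembling supplies a reference that all wordings can follow. Recycling lets each wording follow it while its small deviations cancel. Neither improves the worst-case rate alone, and together they remove the dependence on response length.

A natural next question is whether the rate $\delta\log(1/\delta)$ can be reached with a constant budget. At constant budget, Theorem 6.1(b) gives $O(\delta\log(T/\delta))$.

## 8 Limitations

The consistency guarantees assume a common paraphrase distribution. If two runs use different distributions, exactness and cost are unaffected, but one must add the probability that their consensus responses differ. We do not bound that term.

The bounds are informative only when response distributions are close. Otherwise they can be applied to an initial segment of the response. As with any fixed seed, exactness requires the prompt to be independent of the seed.

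We count calls in expectation. Rare tokens need many calls, and a call on a fresh paraphrase cannot reuse the prompt's attention cache. The constant in Theorem 5.1(b) is very large and we report no experiments, so we make no claim of a practical gain.

Finally, the lower bounds use artificial models. They do not cover samplers that look ahead or read the prompt's text.

## A Proof for Theorem 4.1

Condition on $s$ and compute the density of $(Y,W')$ at $(i,w)$. The first case contributes $s(i)\cdot p(i)/s(i)=p(i)$ on $0\le w\le\min\{1,s(i)/p(i)\}$.

The second case has probability $\sum_i(s(i)-p(i))_+=\sum_i(p(i)-s(i))_+$, so it outputs $i$ with probability $(p(i)-s(i))_+$. When $s(i)<p(i)$, it therefore contributes
$$\frac{p(i)-s(i)}{1-s(i)/p(i)}=p(i)$$
on $s(i)/p(i)<w\le1$. The total density is $p(i)$ on all of $[0,1]$. ∎

## B Proof for Theorem 5.1

Write $v=\mathbb E\xi^2$, and let $\zeta$ be the median of nine copies of $\xi$.

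### B.1 Construction

For $\ell=0,1,\dots$, let $M_\ell$ be the average of $2^\ell$ fresh copies of $|\xi|$. Let $L$ be the first $\ell$ with $M_\ell\ge16^{-\ell}$. If $v>0$, then $L$ is almost surely finite by the law of large numbers. If $v=0$, set $A=0$.

Given $L$, put $J=8L$ and $\rho_j=4^{-L}2^{-3j/4}$, and define
$$h_j(x,x')=x+\mathrm{clip}_{\rho_j}\big((x'-x)/2\big).$$
Let $A_0$ be a copy of $\zeta$, independent of $L$. Set $A_{j+1}=h_j(A_j,A_j')$, where $A'_j$ is built in the same way as $A_j$, with the same $L$, from $2^j$ fresh copies of $\zeta$. Finally set $A=A_J$.

### B.2 Parts (a) and (c)

Each $A_{j+1}$ lies between $A_j$ and $A_j'$, so $A\in[-1,1]$. Given $L$, the difference $A_j'-A_j$ is symmetric, and clipping is an odd function. Every increment therefore has mean zero, which proves (a).

We have $|A-A_j|\le\sum_{j'\ge j}\rho_{j'}\le3\rho_j$. To decide whether $u<A$, first compute $A_0$.

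Before computing $M_\ell$ we know that $L\ge\ell$, and hence that $|A-A_0|\le3\cdot4^{-\ell}$. If $|u-A_0|$ exceeds this bound, stop and compare $u$ with $A_0$. Once $L$ is known, compute $A_1,A_2,\dots$ in turn, stopping at the first $j$ with $|u-A_j|>3\rho_j$ or $j=J$. The answer is always correct.

An interval of radius $\rho$ contains $u$ with probability at most $\rho$. The expected number of copies read is thus at most
$$9+\sum_{\ell\ge0}2^\ell\cdot3\cdot4^{-\ell}+\sup_L\sum_{j<8L}9\cdot2^j\cdot3\rho_j\le15+\frac{27}{2^{1/4}-1}<160.$$
This includes the case $v=0$, and proves (c).

### B.3 Part (b)

Assume $v>0$.

**Truncation.** Let $w(x)=\Pr[|\xi|>x]$, and define
$$\theta=\sup\{x\in(0,1]:w(x)>x^{1/4}\}>0,\qquad \alpha=\mathbb E\min\{|\xi|,\theta\}\le\sqrt v.$$
By monotonicity $w(x)\ge\theta^{1/4}$ for $x<\theta$, so $\alpha\ge\theta^{5/4}$.

If $|\zeta|>x$, then five of the nine copies exceed $x$ in absolute value. Hence $\Pr[|\zeta|>x]\le126\,w(x)^5$. Put $\zeta^*=\mathrm{clip}_\theta(\zeta)$ and $\mu^*=\mathbb E\zeta^*$. For $x>\theta$ we have $w(x)^4\le x$, and for $x<\theta$ Markov's inequality gives $w(x)\le\alpha/x$. Integrating the tails,
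$$\mathbb E|\zeta-\zeta^*|\le126\int_0^1x\,w(x)\,dx=63v,\qquad \mathbb E(\zeta^*)^4\le C\alpha^4.\tag{1}$$

**Error for a fixed $L$.** Condition on $L$ and write $\sigma=16^{-L}$. The map $(x,x')\mapsto(h_j(x,x'),h_j(x',x))$ is continuous and piecewise affine. Its linear part is either the identity or the averaging matrix, so it is nonexpansive in $\ell_1$. By symmetry, if $(V,\tilde V)$ and $(V',\tilde V')$ are i.i.d. pairs, then
$$\mathbb E|h_j(V,V')-h_j(\tilde V,\tilde V')|\le\mathbb E|V-\tilde V|.\tag{2}$$

Let $A_j^*$ be obtained by replacing every input $\zeta$ of $A_j$ by $\zeta^*$. By (1) and (2), $\mathbb E|A_J-A_J^*|\le63v$. Comparing with all-zero inputs gives $\mathbb E|A_J^*|\le\mathbb E|\zeta^*|\le C\alpha$.

Let $B_j$ be the plain average of the $2^j$ inputs of $A_j^*$, and let $B_j'$ be the corresponding average for the independent copy. By (2),
$$\mathbb E|A^*_{j+1}-B_{j+1}|\le\mathbb E|A_j^*-B_j|+\mathbb E\big(|B_j'-B_j|/2-\rho_j\big)_+.$$
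For $x\ge0$ we have $(x-\rho)_+\le x^4/\rho^3$. Expanding the fourth moment and using (1) gives $\mathbb E(B_j'-B_j)^4\le C\alpha^44^{-j}$. Hence
$$\mathbb E|A_J^*-B_J|\le C\alpha^4\,64^L\sum_{j<8L}2^{j/4}\le C\alpha^4/\sigma^2.$$
Also $\mathbb E|B_J-\mu^*|\le C\alpha2^{-J/2}=C\alpha\sigma$ and $|\mu-\mu^*|\le63v$. Together these give
$$\mathbb E\big[|A-\mu|\,\big|\,L\big]\le Cv+C\min\{\alpha,\ \alpha\sigma+\alpha^4/\sigma^2\}.\tag{3}$$

**Averaging over $L$.** Since $\sigma\le\sup_\ell M_\ell$,
$$\mathbb E\sigma\le\mathbb E|\xi|+\sum_{\ell\ge0}\sqrt{v2^{-\ell}}\le5\sqrt v.$$
So the event $\sigma\ge\alpha/32$ contributes at most $Cv$ to the expectation of (3).

For the other event, let $\ell$ be least with $16^{-\ell}\le\alpha/2$. Then $16^{-\ell}>\alpha/32$ and $2^\ell\ge\alpha^{-1/4}$. If $\sigma<\alpha/32$, then $L>\ell$, so $M_\ell<\alpha/2$. Apply the multiplicative Chernoff bound to the variables $\min\{|\xi|,\theta\}$, and use $\theta\le\alpha^{4/5}$:
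$$\Pr[\sigma<\alpha/32]\le\exp\left(-\frac{2^\ell\alpha}{8\theta}\right)\le\exp\left(-\frac{\alpha^{-1/20}}8\right)\le C\alpha.$$
This event contributes at most $Cv+C\alpha^2\le Cv$. ∎

## C Proof for Theorem 5.2

The algorithm is one-pass by construction. Fix a prefix, let $\Lambda$ be the law of a clipped hint, and put $\tilde r=\mathbb E\tilde m$.

**The proposal.** Medians commute with monotone maps, so Theorem 5.1(a) gives $\mathbb E[p(i)(1+\beta A)]=\tilde r(i)$. Each dart independently has token $i$ and is accepted with probability $\tilde r(i)/(2N)$. Thus $\Pr[I=i]=\tilde r(i)/\|\tilde r\|_1$.

Given $I=i$, the hint kept in step 4 has law $\tilde m(i)\Lambda(d\tilde m)/\tilde r(i)$. The joint law of the proposal and the kept hint is therefore
$$\tilde m(i)\,\Lambda(d\tilde m)/\|\tilde r\|_1.\tag{4}$$
It follows that $I\sim s$ given $s$. Moreover $s$ and $p$ have the same support, on which
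$$\frac35\le\frac{1-\beta}{1+\beta}\le\frac{s(i)}{p(i)}\le\frac{1+\beta}{1-\beta}\le\frac53.\tag{5}$$

**The shortcut.** If $W\le1-3\beta$, then (5) gives $Ws(I)/p(I)\le1-\beta$. Running steps 4 and 5 would emit $I$, and step 6 would redraw $W$. This is also what the shortcut does. Except when counting calls, we may therefore assume that steps 4 and 5 always run.

**Exactness.** Let $W_{t-1}$ be the value of $W$ at the start of position $t$. We claim that it is uniform given $Y_{<t}$, which holds for $t=1$. Given $Y_{<t}$, the pair $(s,I)$ uses only fresh randomness, so it is independent of $W_{t-1}$. By Theorem 4.1, $Y_t\sim p$ and the updated $W$ is uniform given $Y_{\le t}$. Step 6 preserves the uniform law. Induction proves both the claim and exactness.

**Cost.** A dart needs votes with probability $\beta/N$. Given this event and its token, $(u-p(i))/(\beta p(i))$ is uniform on $[-1,1]$. A dart is accepted with probability at least $(1-\beta)/(2N)$. By Wald's identity and Theorem 5.1(c), step 2 uses at most $320\beta/(1-\beta)\le427\beta$ votes in expectation.

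Step 4 runs with probability $3\beta$. Each attempt uses nine votes and succeeds with probability at least $3/8$, which adds at most $72\beta$ votes. Each vote costs $k$ calls. ∎

## D Proof for Theorem 6.1

### D.1 A family of divergences

For $a\in(0,1/4]$ let $\phi_a(z)=z^2/(a+|z|)$. This function is even and convex, with
$$|\phi_a'(z)|=1-\frac{a^2}{(a+|z|)^2},\qquad \phi_a''(z)=\frac{2a^2}{(a+|z|)^3}.$$
It satisfies $\min\{|z|,z^2/a\}\le2\phi_a(z)$, and $\phi_a(\lambda z)\le\lambda^2\phi_a(z)$ for $\lambda\ge1$.

For $x,x'\ge0$ and nonnegative vectors $p,q$, define
$$F_a(x,x')=\frac{(x'-x)^2}{ax+|x'-x|},\qquad G_a(p,q)=\sum_iF_a(p(i),q(i)),$$
with $F_a(0,0)=0$. The function $F_a$ is the continuous extension of $x\phi_a(x'/x-1)$. It is convex and positively homogeneous, hence subadditive. It is at most $|x'-x|$, and for fixed $x$ it increases with $|x'-x|$.

Fix the prompt $X$. Let $p_t=\pi(X,Y_{<t})$, and put
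$$g_t(a)=\mathbb E_q\,G_a(p_t,q),\qquad S(a)=\sum_{t=1}^Tg_t(a),$$
where $q$ is a fresh vote at the prefix $Y_{<t}$. Thus $g_t(a)$ is a function of $Y_{<t}$. Each coordinate of a hint equals that coordinate of one of its nine votes, so for a fresh hint
$$\mathbb E\,G_a(p_t,\tilde m)\le\mathbb E\,G_a(p_t,m)\le9g_t(a).\tag{6}$$

### D.2 One position

For $a\le\beta$ let $f_a(w)=\min\{1,(w-1+a)_+/a\}$.

**Lemma D.1.** *Condition on the run before position $t$, and write $p=p_t$.*

*(i) The proposal $I$ differs from the consensus token at $Y_{<t}$ with probability at most $Cg_t(\beta)$.*

*(ii) The function $\psi(w)=\mathbb E f_a(ws(I)/p(I))-f_a(w)$ depends on the past only through $Y_{<t}$, and $\int_0^1\psi(w)_+\,dw\le Cg_t(a)$.*

*Proof.* (i) Write $r=r_{Y_{<t}}$. The two tokens agree if the first dart accepted by either rule is accepted by both. This fails with probability at most
$$\frac1{1-\beta}\sum_i\mathbb E\big|p(i)(1+\beta A)-r(i)\big|,$$
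where the first term inside the absolute value is zero if $p(i)=0$. For $p(i)>0$, Theorem 5.1(b) gives
$$\mathbb E|p(i)(1+\beta A)-\tilde r(i)|\le C\,\mathbb E\frac{\min\{|q(i)-p(i)|,\beta p(i)\}^2}{\beta p(i)}\le C\,\mathbb EF_\beta(p(i),q(i)).$$
For every $i$,
$$|\tilde r(i)-r(i)|\le\mathbb E\big(|m(i)-p(i)|-\beta p(i)\big)_+\le\mathbb EF_\beta(p(i),m(i)).$$
Sum over $i$ and use (6).

(ii) On the support of $p$, write $z=\tilde m/p-1$ for the kept hint, and let $\bar z=\sum_ip(i)z(i)$. Then $e:=s/p-1=(z-\bar z)/(1+\bar z)$, so $|e|\le\frac43|z-\bar z|$. The scaling property, convexity and Jensen's inequality give $G_a(p,s)\le8G_a(p,\tilde m)$. By (4), the law of the kept hint has density at most $5/3$ with respect to $\Lambda$. With (6), this gives
$$\mathbb E\,G_a(p,s)\le120\,g_t(a).\tag{7}$$

For a number $e$ with $|e|\le2/3$, put
$$R(w,e)=f_a(w(1+e))-f_a(w)-f_a'(w)\,we.$$
For any $x$, the set of $w\in[0,1]$ for which $x$ lies between $w$ and $w(1+e)$ has length at most $|e|$. We use this twice.

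First, $f_a$ is bounded above by the convex function $(w-1+a)_+/a$ and agrees with it on $[0,1]$. So $R\le0$ unless $1-a$ lies between $w$ and $w(1+e)$, and in that case $R\le|e|/a$. Thus $\int_0^1R_+\,dw\le e^2/a$.

Second, $\int f_a'=1$, so Fubini's theorem gives $\int_0^1|f_a(w(1+e))-f_a(w)|\,dw\le|e|$. Thus $\int_0^1R_+\,dw\le2|e|$. The two bounds together give $\int_0^1R_+\,dw\le4\phi_a(e)$.

Finally, $I\sim s$ given $s$, and $\sum_ip(i)e(i)=0$. Since $a+|e(i)|\le1$,
$$0\le\mathbb E[e(I)\mid s]=\sum_ip(i)e(i)^2\le G_a(p,s).$$
Now $\psi(w)=\mathbb ER(w,e(I))+f_a'(w)\,w\,\mathbb Ee(I)$. Using $s\le\frac53p$, we obtain $\int_0^1\psi_+\le8\,\mathbb EG_a(p,s)$. Apply (7). ∎

### D.3 The whole response

**Lemma D.2.** *With $a_j=\beta2^{-j}$,*
$$\Pr[Y\ne Z]\le C\,\mathbb E\min\{1,S(\beta)\}+C\sum_{j\ge1}\mathbb E\min\{a_j,S(a_j)\}.$$

*Proof.* For parameters $a$ and $\lambda$, let $\nu$ be the first $t$ with $\sum_{t'\le t}g_{t'}(a)>\lambda$, or $\infty$ if there is none. The event $t<\nu$ is determined by $Y_{<t}$, and $\sum_{t<\nu}g_t(a)\le\min\{\lambda,S(a)\}$.

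If $Y\ne Z$, then either some proposal differs from the consensus token at its prefix, or a correction occurs. Take $a=\beta$ and $\lambda=1$. By Lemma D.1(i), the first event has probability at most
$$\Pr[S(\beta)>1]+C\,\mathbb E\sum_{t<\nu}g_t(\beta)\le C\,\mathbb E\min\{1,S(\beta)\}.$$

Let $\tau$ be the position of the first correction, or $\infty$, and put $\gamma=\Pr[\tau\le T]$. Write $\widetilde W_t=W_{t-1}s_t(I_t)/p_t(I_t)$. For $t<\tau$ we have $f_a(W_t)=f_a(\widetilde W_t)$, because step 6 acts only where $f_a=0$. At $t=\tau$ we have $f_a(\widetilde W_t)=1$.

Let $E$ be an event determined by $W_0$ on which $f_a(W_0)=0$. Telescoping gives
$$\mathbf 1_E\mathbf 1\{\tau<\nu\}\le\sum_{t=1}^T\mathbf 1_E\mathbf 1\{t\le\tau,\ t<\nu\}\big(f_a(\widetilde W_t)-f_a(W_{t-1})\big).$$
Conditioning on the past bounds the expectation of term $t$ by $\mathbb E[\mathbf 1\{t<\nu\}\psi(W_{t-1})_+]$. Since $W_{t-1}$ is uniform given $Y_{<t}$, Lemma D.1(ii) yields
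$$\Pr[E,\ \tau<\nu]\le C\,\mathbb E\min\{\lambda,S(a)\}.\tag{8}$$

For $E_0=\{W_0\le1-\beta\}$, take $a=\beta$ and $\lambda=1$. Adding $\Pr[\nu\le T]$ to (8) gives $\Pr[E_0,\tau\le T]\le C\,\mathbb E\min\{1,S(\beta)\}$.

For $E_j=\{a_j\le1-W_0<2a_j\}$ with $j\ge1$, take $a=\lambda=a_j$. Besides (8), we must bound $\Pr[E_j,\nu\le\tau\le T]$. Let $\hat Y$ be the response that always emits the proposal, using the same darts and the same private draws in step 2. It is independent of $W_0$ and agrees with $Y$ before position $\tau$. Let $\hat S$ be the sum $S$ evaluated along $\hat Y$. If $\nu\le\tau\le T$, then $\hat S(a_j)>a_j$. Hence
$$\begin{aligned}\Pr[E_j,\nu\le\tau\le T]&\le a_j\Pr[\hat S(a_j)>a_j]\\&\le a_j\Pr[S(a_j)>a_j]+a_j\gamma\\&\le\mathbb E\min\{a_j,S(a_j)\}+a_j\gamma.\end{aligned}$$
The events $E_0,E_1,\dots$ partition the probability space up to a null set. Sum over them and move the term $\gamma\sum_{j\ge1}a_j\le\gamma/4$ to the left. ∎

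The lemma holds for random $X$ by averaging. By exactness, its expectations are taken along $Y\sim P_X$.

### D.4 Part (a)

We may assume $\kappa\le1$. Since $ax+|x'-x|\ge a\max\{x,x'\}$, any two distributions satisfy
$$G_a(p,q)\le\frac4a\sum_i\big(\sqrt{p(i)}-\sqrt{q(i)}\big)^2\le\frac4a\mathrm{KL}(p\|q).$$
For $k=1$ a vote is $\pi(U,Y_{<t})$, so the chain rule gives $\mathbb ES(a)\le4\kappa/a$. By Lemma D.2,
$$\Pr[Y\ne Z]\le\frac{C\kappa}\beta+C\sum_{j\ge1}\min\{a_j,4\kappa/a_j\}\le C\left(\frac\kappa\beta+\sqrt\kappa\right).$$
Finally, $1/\beta\le4+500/b$. ∎

### D.5 Part (b)

**Lemma D.3.** *Let $P$ and $Q$ be response laws with next-token distributions $p_t$ and $q_t$. For $a\le1/4$,*
$$\mathbb E_{Y\sim P}\min\Big\{a,\sum_tG_a(p_t,q_t)\Big\}\le66\,\mathrm{TV}(P,Q).$$

*Proof.* For a prefix $y$ of length less than $T$, put
$$\Gamma(y)=\sum_iF_a(P(yi),Q(yi))-F_a(P(y),Q(y)).$$
Subadditivity gives $\Gamma(y)\ge0$. Telescoping gives $\sum_y\Gamma(y)=G_a(P,Q)\le2\,\mathrm{TV}(P,Q)$.

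Call $y$ *balanced* if $|Q(y)-P(y)|\le aP(y)$. Let $y$ be balanced with $P(y)>0$, write $Q(y)/P(y)=1+l$, and let $p,q$ be the next-token distributions at $y$. Since $|l|\le a$, we have $|\phi_a'(l)|\le3/4$, and $\phi_a''(l+x)\ge\phi_a''(x)/8$ for all $x$. Integrating twice,
$$\phi_a(l+x)\ge\phi_a(l)+\phi_a'(l)x+\phi_a(x)/8.$$
Apply this with $x_i=(1+l)(q(i)/p(i)-1)$ on the support of $p$. Let $q_0$ be the mass of $q$ outside that support, so that $\sum_ip(i)x_i=-(1+l)q_0$. Using $1+l\ge1/2$,
$$\frac{\Gamma(y)}{P(y)}\ge(1-\phi_a'(l))(1+l)q_0+\frac18\sum_ip(i)\phi_a(x_i)\ge\frac{G_a(p,q)}{32}.$$
Responses whose prefixes are all balanced therefore contribute at most $64\,\mathrm{TV}(P,Q)$.

The minimal unbalanced prefixes define disjoint events, each with $aP(y)<|Q(y)-P(y)|$. Their total $P$-probability is at most $2\,\mathrm{TV}(P,Q)/a$. The remaining responses thus contribute at most $2\,\mathrm{TV}(P,Q)$. ∎

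Now fix $X$ and the whole response $Y$. For a prompt $U$, let $S_U=\sum_tG_a(p_t,\pi(U,Y_{<t}))$. Call $U$ *bad* if $S_U>a$ and *good* otherwise. Put $M=\mathbb E_U\min\{a,S_U\}$. If bad prompts have $D$-probability above $1/8$, then $a\le8M$.

Otherwise, consider a fresh vote $q$ at position $t$, formed from $U_1,\dots,U_k$. In each coordinate, at least $k/2$ of these prompts give a value of $F_a$ at least as large as the median does. So $G_a(p_t,q)\le4$ always. If at most $k/4$ of the prompts are bad, then also
$$G_a(p_t,q)\le\frac4k\sum_{n:\,U_n\text{ good}}G_a\big(p_t,\pi(U_n,Y_{<t})\big).$$
By Hoeffding's inequality, more than $k/4$ are bad with probability at most $e^{-k/32}\le\delta/T$. Taking expectations over the vote and summing over $t$ gives $S(a)\le4M+4\delta$.

In both cases $\min\{a,S(a)\}\le8M+4\delta$. Averaging over $Y$ and $X$ and applying Lemma D.3,
$$\mathbb E\min\{a,S(a)\}\le\min\{a,C\delta\}.$$
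Since $\min\{1,S(\beta)\}\le\min\{\beta,S(\beta)\}/\beta$, Lemma D.2 gives $\Pr[Y\ne Z]\le C\delta/\beta+C\delta\log(1/\delta)$. Substituting $1/\beta\le4+500k/b$ completes the proof. ∎

## E Proof for Theorem 6.2

### E.1 Part (b)

Let $\varepsilon=\frac14\sqrt{\kappa/T}$. Let $D$ be uniform on two prompts whose tokens are i.i.d. Bernoulli with parameters $\frac12+\varepsilon$ and $\frac12-\varepsilon$. The KL divergence per token is at most $16\varepsilon^2$, so $\kappa(D)\le\kappa$.

With fresh noise, exactness forces each run's next token to have the model's law given both runs' prefixes. When $X\ne X'$, each position therefore differs with conditional probability at least $2\varepsilon$. The disagreement is at least $\frac12(1-(1-2\varepsilon)^T)\ge c\min\{1,\sqrt{T\kappa}\}$. ∎

### E.2 Part (a)

Take the two prompts above with $\varepsilon=\sqrt\kappa/4$, but let them differ only at the first position. Then $\kappa(D)\le\kappa$, and the disagreement is at least $\delta(D)=\sqrt\kappa/4$. It remains to prove the bound $c\min\{1,\sqrt{T\kappa},\kappa/b\}$.

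**The instances.** Put $\varepsilon=\sqrt{\kappa/T}$ and $\mathrm{sig}(x)=1/(1+e^{-x})$. A prompt is a vector $x\in\mathbb R^T$, and its tokens are independent Bernoulli variables with parameters $\mathrm{sig}(x_t)$. For $\theta\in[-1,1]^T$, let $D_\theta$ be the law of $\theta+\varepsilon\eta$, where $\eta$ has i.i.d. standard logistic coordinates.

Bernoulli laws with logits $x$ and $x'$ have KL divergence at most $(x-x')^2/8$, and the logistic variance is less than $4$. Hence $\kappa(D_\theta)\le T\varepsilon^2=\kappa$.

Draw $\theta$ uniformly and let $\gamma$ be the average disagreement. It suffices to bound $\gamma$ from below, and we may assume $\gamma\le1/12$.

**One position.** Let $H$ consist of the seed, both runs' private coins, and all answers to calls before position $t$. The sampler is one-pass, so $H$ is independent of $\theta_t$.

Condition on $H$ and on $\theta_t=\vartheta$. The first run chooses $Y_t$ by sequentially observing i.i.d. values $o_0,o_1,\dots,o_n$, each distributed as $\vartheta+\varepsilon\eta_t$. Here $o_0$ comes from its own prompt, and $n$ is at most its number of extra calls. Let $f(\vartheta)$ be the conditional probability that $Y_t=1$, and let $\bar n(\vartheta)$ be the conditional mean of $n$. The second run observes independent values, so
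$$\Pr[Y_t\ne Y_t'\mid H,\theta_t]\ge\min\{f,1-f\}\ge f(1-f).\tag{9}$$

We bound $f'$ by a sequential Cramér–Rao argument (cf. Wolfowitz, 1947), treating the free observation separately. The score of $o_j$ is $V_j=\varepsilon^{-1}\tanh((o_j-\vartheta)/(2\varepsilon))$. It has mean zero and $|V_j|\le1/\varepsilon$. If $n$ is bounded, differentiation under the integral and optional stopping give
$$f'(\vartheta)=\mathbb E[(Y_t-f)V_0]+\mathbb E\Big[(Y_t-f)\sum_{j=1}^nV_j\Big].$$
We have $\mathbb E|Y_t-f|=2f(1-f)$ and $\mathbb E(\sum_{j=1}^nV_j)^2\le\bar n/\varepsilon^2$. Applying Cauchy–Schwarz to the second term and integrating,
$$\varepsilon\big(f(1)-f(-1)\big)\le\int_{-1}^1\Big(2f(1-f)+\sqrt{f(1-f)\,\bar n}\Big)\,d\vartheta.\tag{10}$$
For unbounded $n$, stop after $K$ observations with output $0$ and let $K\to\infty$. The budget makes $\bar n$ integrable for almost every $H$, so dominated convergence gives (10) again.

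**Summing over positions.** By exactness,
$$\mathbb E_H[f(1)-f(-1)]=\mathbb E[\mathrm{sig}(1+\varepsilon\eta_t)-\mathrm{sig}(-1+\varepsilon\eta_t)]\ge1/6.$$
Indeed, the integrand is positive, and it exceeds $0.38$ on the event $|\eta_t|\le1$, which has probability above $0.46$.

The event $E_t=\{Y_{<t}=Y'_{<t}\}$ is determined by $H$ and has probability at least $11/12$. So $\mathbb E[\mathbf 1_{E_t}(f(1)-f(-1))]\ge1/12$. Put $d_t=\mathbb E[\mathbf 1_{E_t}f(\theta_t)(1-f(\theta_t))]$ and $n_t=\mathbb E\,\bar n(\theta_t)$. Then (10) gives
$$\varepsilon/12\le4d_t+2\sqrt{d_tn_t}.$$
By (9), $\sum_td_t\le\gamma$. By the budget, $\sum_tn_t\le bT$. Therefore $T\varepsilon/12\le4\gamma+2\sqrt{\gamma bT}$, which implies
$$\gamma\ge c\min\{T\varepsilon,\ T\varepsilon^2/b\}=c\min\{\sqrt{T\kappa},\ \kappa/b\}.\qquad∎$$

### E.3 Part (c)

**The instance.** Let $n=\lceil2/\delta\rceil$, so that $n\ge4$ and $T\ge4n^2$. Tokens are $\pm1$, and $D$ is uniform on prompts $x\in\{\pm1\}^T$. Define $L_0=1$ and
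$$L_t(x,y)=L_{t-1}(x,y)+x_ty_t/n$$
until $L$ reaches $0$ or $1+1/n$, after which it stays constant.

Set $P_x(y_{1:t})=2^{-t}L_t(x,y)$, with uniform next-token distributions at prefixes of probability zero. The next-token distribution at position $t$ depends on $x$ only through $x_{1:t}$. Since $L_T\le1+1/n$, each $P_x$ is within total variation $1/n$ of the uniform law. Hence $\delta(D)\le2/n\le\delta$.

**Agreement is limited by the running minimum.** The average of $P_x$ over $x$ is uniform, so $Y'$ is uniform. It is also independent of $X$. Write $L_t=L_t(X,Y')$ and $E_t=\{Y_{1:t}=Y'_{1:t}\}$. Exactness gives $\Pr[E_t,\,Y'_{1:t}=y\mid X]\le P_X(y)$, and therefore
$$\Pr[E_t\mid X,Y'_{1:t}]\le L_t.$$

Let $\chi_t=X_tY_t'$. These are i.i.d. uniform signs, and $\chi_{1:t}$ determines $L_t$. The sampler is one-pass, so $X_{t+1:T}$ is independent of $(X_{1:t},Y_{1:t},Y')$. Thus $\chi_{t+1:T}$ is independent of $(\mathbf 1_{E_t},\chi_{1:t})$. For every $t$,
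$$\Pr[E_T\mid\chi_{1:T}]\le\Pr[E_t\mid\chi_{1:T}]=\Pr[E_t\mid\chi_{1:t}]\le L_t.$$
It follows that $\Pr[Y\ne Y']\ge\mathbb E[1-\min_{0\le t\le T}L_t]$.

A simple random walk from $0$ hits $-j$ before $+1$ with probability $1/(j+1)$, and its expected time to hit one of the two is $j$. By Markov's inequality,
$$\Pr[Y\ne Y']\ge\frac1n\sum_{j=1}^n\left(\frac1{j+1}-\frac jT\right)\ge\frac1n\left(\sum_{j=1}^n\frac1{j+1}-\frac14\right)\ge c\,\delta\log\frac1\delta.\qquad∎$$
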